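# Minima Selection by Normal Averaging: A Short Proof of the Elliptic Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a small-noise gradient diffusion has a compact manifold $\mathcal M$ of minimizers, its stationary law concentrates on $\mathcal M$. Under a WKB ansatz $p^\varepsilon\propto c^\varepsilon e^{-V/\varepsilon}$, X. Li, Shen, Hsieh, and He identified the limiting measure and showed that the leading prefactor solves an elliptic PDE on $\mathcal M$. Their proof expands the Fokker–Planck equation through three orders and then eliminates the normal derivatives of the prefactor. We prove both results under the same assumptions without these steps. We test stationarity against functions that are constant in the normal directions. For such functions the drift term vanishes quadratically at $\mathcal M$, so the leading-order Laplace limit that gives the measure also gives the PDE. The operator appears in divergence form with explicit coefficients, and this form shows that the PDE determines the prefactor up to scale.

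## 1 Introduction

A loss with many global minimizers leaves a stochastic optimizer a choice among them. A standard model for that choice replaces stochastic gradient descent (SGD) on $f:\mathbb R^d\to\mathbb R$, run with stepsize $\varepsilon$, by the diffusion

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon D(X_t)}\,dW_t, \tag{1}$$

where $D$ describes the gradient noise. If the minimizers form a compact manifold $\mathcal M$, the long-run preference of the optimizer is recorded by the limit $\mu_0$ of the stationary measures $\mu^\varepsilon$.

X. Li, Shen, Hsieh, and He (n.d.), cited below as LSHH, describe $\mu_0$ when the stationary density has WKB form near $\mathcal M$. Their Theorem 3.1 writes it as a product of three factors:

- the volume element of $\mathcal M$;
- a determinant formed from the normal Hessian of the quasi-potential $V$;
- the leading WKB prefactor $c_0$.

Their main structural result, Theorem 3.2, is a closed elliptic equation for $c_0$ on $\mathcal M$. To reach it, they derive a Hamilton–Jacobi equation, a Riccati relation, a transport equation, and a second-order identity on $\mathcal M$. They then differentiate the transport equation twice and solve for $\partial_rc_0$, $\partial^2_{u,r}c_0$, and $\partial_r^2c_0$, where $u$ and $r$ are the tangential and normal coordinates.

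We integrate over $r$ instead, so these derivatives never appear. This paper contributes the following:

1. We deduce both theorems from one application of dominated convergence in the normal variable. The step from the limiting measure to the PDE consists of a Taylor expansion of $\nabla f$ and an integration by parts on $\mathcal M$.
2. We give the operator in closed form. Two short consequences are that its coefficients depend only on $f$ and $D$, and that its kernel is spanned by $c_0$.
3. We check separately that it is the operator produced by the elimination procedure of LSHH.

Beyond calculus, the proofs of the two theorems use only Itô's formula and the tubular neighborhood theorem.

### 1.1 Related work

**Invariant measures and Laplace's method.** The quasi-potential comes from the theory of Freidlin and Wentzell (2012). Prefactors near an isolated equilibrium are studied by Sheu (1986), Mikami (1990), and Bouchet and Reygner (2016). Laplace's method on a manifold of minima goes back to Hwang (1980), and our Lemma 3.1 is that computation with an integrand that may depend on the rescaled normal variable. To localize the mass, LSHH invoke the large-deviation theorem of Mou et al. (2025). We use an elementary Lyapunov-function argument of the kind developed by Huang et al. (2016).

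**Effective dynamics on a manifold of minimizers.** Katzenberger (1991) and Funaki and Nagai (1993) obtain limiting diffusions for processes forced onto a manifold by a large drift. Explicit formulas are given by Fatkullin, Kovačič, and Vanden-Eijnden (2010), Parsons and Rogers (2015), and Z. Li, Wang, and Arora (2022). The operator $\mathcal G$ below is the generator of this known diffusion. The mechanism behind its drift, a third derivative of the loss averaged over Gaussian normal fluctuations, is also known: see Blanc et al. (2020) and the account in Z. Li, Wang, and Arora (2022, Section 1.1). We use none of these limit theorems.

**Averaging and test functions.** Averaging a generator over the level sets of a coordinate is a familiar device in coarse-graining (Legoll and Lelièvre 2010). For reversible Langevin dynamics, Larsson (2026) takes Laplace limits of Dirichlet forms on functions with tangential gradients. Our contribution is to observe that, under the WKB ansatz, such an average applies directly to the non-reversible stationary equation and replaces the whole elimination argument.

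## 2 Geometric Setup and Assumptions

The three assumptions in this section are those of LSHH, and they are in force throughout. We write $k=d-n$ and $A:B=\operatorname{Tr}(A^\intercal B)$. The symbol $\nabla$ denotes ambient differentiation.

### 2.1 The Minimizer Manifold and the Diffusion

**Assumption 2.1** (Objective)**.** *The function $f\in C^4(\mathbb R^d)$ is coercive and $\min f=0$. Its critical set and its set of minimizers both equal a connected compact $C^4$ submanifold $\mathcal M$ of dimension $0<n<d$. At each $m\in\mathcal M$, the Hessian $\nabla^2f(m)$ is positive definite on the normal space $\mathcal N_m\mathcal M$.*

As in the tubular coordinates of LSHH, $\mathcal M$ is understood to have no boundary. For small $\delta$, each point of the tube $T=\{x:\operatorname{dist}(x,\mathcal M)<\delta\}$ is uniquely $m+y$ with $m\in\mathcal M$, $y\in\mathcal N_m\mathcal M$, and $|y|<\delta$. A local parametrization $m(u)$ and an orthonormal normal frame $N(u)$ give $C^3$ coordinates

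$$x=m(u)+N(u)r.$$

The metric on $\mathcal M$ is $g=\partial_um^\intercal\partial_um$, and $d\mathcal M=\sqrt{\det g}\,du$. The coordinate Jacobian at $r=0$ is $[\,\partial_um\ \ N\,]$, so

$$dx=J(m,y)\,dy\,d\mathcal M(m),\qquad J\text{ bounded and continuous},\qquad J(m,0)=1. \tag{2}$$

For a function $\varphi$ on $\mathcal M$, we write $\bar\varphi(m+y)=\varphi(m)$ for its normally constant extension. If $\varphi$ is $C^2$, so is $\bar\varphi$.

**Assumption 2.2** (Diffusion)**.** *Equation (1) is well posed, and $D\in C^2(\mathbb R^d)$ is symmetric and uniformly positive definite. For small $\varepsilon$ there is a unique invariant probability measure $\mu^\varepsilon=p^\varepsilon dx$, and these measures are tight. The quasi-potential $V$ of Definition 2.1 is $C^4$ near $\mathcal M$.*

Itô's formula for the stationary process gives

$$\int L_\varepsilon h\,d\mu^\varepsilon=0\quad\text{for all }h\in C_c^2(\mathbb R^d),\qquad L_\varepsilon h:=D:\nabla^2h-\frac1\varepsilon\langle\nabla f,\nabla h\rangle. \tag{3}$$

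### 2.2 The Quasi-Potential and the WKB Ansatz

**Definition 2.1** (Quasi-potential)**.** With the infimum taken over $t_1>0$ and absolutely continuous paths from $\psi(0)\in\mathcal M$ to $\psi(t_1)=x$, set

$$V(x):=\inf\frac14\int_0^{t_1}\big\langle\dot\psi+\nabla f(\psi),\,D(\psi)^{-1}\big(\dot\psi+\nabla f(\psi)\big)\big\rangle\,dt.$$

**Assumption 2.3** (WKB ansatz)**.** *On a relatively compact tubular neighborhood $U$ of $\mathcal M$,*

$$p^\varepsilon=Z_\varepsilon^{-1}c^\varepsilon e^{-V/\varepsilon},$$

*where $Z_\varepsilon$ is a constant and $\|c^\varepsilon-c_0\|_{C^2(U)}\to0$ for some positive $c_0\in C^2(U)$.*

We fix $\delta$ so small that $\overline T\subset U$, that $V$ is $C^4$ near $\overline T$, and that

$$\kappa_0|y|^2\le f(m+y)\le1\qquad\text{on }T \tag{4}$$

for some $\kappa_0>0$. The last condition can be met by Taylor's formula and compactness. Lemma A.1 shows that the normal Hessian of $V$ is positive definite, so on $\mathcal M$ we may define

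$$S:=\partial_r^2V(u,0)=N^\intercal\nabla^2V\,N,\qquad w:=(\det S)^{-1/2},\qquad\Sigma:=NS^{-1}N^\intercal. \tag{5}$$

Both $w$ and $\Sigma$ are $C^2$ and independent of the frame $N$.

## 3 The Limiting Distribution and Its Equation

We first state the limiting measure, together with a refinement that retains the normal fluctuations. Applying that refinement to Equation (3) then gives the PDE. Complete proofs are in Appendices A and B.

### 3.1 The Limiting Measure and the Normal Fluctuations

**Theorem 3.1** (Limiting measure; LSHH, Theorem 3.1)**.** *Under Assumptions 2.1 to 2.3, $\mu^\varepsilon$ converges weakly as $\varepsilon\to0$ to the probability measure on $\mathcal M$ given by*

$$d\mu_0\propto c_0\,w\,d\mathcal M=c_0(u)\det\big(\partial_r^2V(u,0)\big)^{-1/2}d\mathcal M(u).$$

The computation behind this theorem also shows that the normal displacement, divided by $\sqrt\varepsilon$, is asymptotically Gaussian. Let $\zeta_m$ be a centered Gaussian vector in $\mathcal N_m\mathcal M$ with covariance $\Sigma(m)$.

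**Lemma 3.1** (Normal averaging)**.** *Let $F_\varepsilon:T\to\mathbb R$ be measurable. Suppose that for all $m\in\mathcal M$ and $z\in\mathcal N_m\mathcal M$,*

$$F_\varepsilon(m+\sqrt\varepsilon z)\to F(m,z),\qquad |F_\varepsilon(m+\sqrt\varepsilon z)|\le C(1+|z|^2)\ \text{ when }\sqrt\varepsilon|z|<\delta,$$

*with $C$ independent of $m$, $z$, and small $\varepsilon$. Then*

$$\int_TF_\varepsilon\,d\mu^\varepsilon\to\int_{\mathcal M}\mathbb E\,F(m,\zeta_m)\,d\mu_0(m).$$

### 3.2 The Weak Equation on the Manifold

The only obstacle to letting $\varepsilon\to0$ in Equation (3) is the factor $1/\varepsilon$. Take $h=\bar\varphi$ near $\mathcal M$. Then $\nabla h$ is tangential, while $\nabla f$ is normal to first order. Their inner product is therefore quadratic in the normal displacement, which is the growth that Lemma 3.1 allows.

To state the limit, define a vector field $v:\mathcal M\to\mathbb R^d$ and an operator $\mathcal G$ on $C^2(\mathcal M)$ by

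$$v_l:=\tfrac12\,\Sigma:\nabla^2(\partial_{x_l}f),\qquad\mathcal G\varphi:=\big(D:\nabla^2\bar\varphi-\langle v,\nabla\bar\varphi\rangle\big)\big|_{\mathcal M}. \tag{6}$$

**Lemma 3.2** (Weak equation)**.** *For every $\varphi\in C^2(\mathcal M)$,*

$$\int_{\mathcal M}\mathcal G\varphi\,d\mu_0=0.$$

### 3.3 The Elliptic Equation for the Prefactor

It remains to integrate by parts. In a chart, write $\partial_i=\partial/\partial u^i$, sum over repeated indices, and put

$$a:=g^{-1}\partial_um^\intercal D\,\partial_um\,g^{-1},\qquad b^i:=\mathcal Gu^i,\qquad\rho:=w\sqrt{\det g}. \tag{7}$$

**Theorem 3.2** (Elliptic PDE; LSHH, Theorem 3.2)**.** *Under Assumptions 2.1 to 2.3, the formula*

$$\mathcal L_{\rm eff}\,c:=\rho^{-1}\big[\partial_i\partial_j(\rho\,a^{ij}c)-\partial_i(\rho\,b^ic)\big] \tag{8}$$

*defines a second-order elliptic operator on $\mathcal M$, independent of the chart, and*

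$$\mathcal L_{\rm eff}\,c_0=0\qquad\text{at every point of }\mathcal M.$$

*In expanded form, $\mathcal L_{\rm eff}\,c=\operatorname{Tr}(\mathbf Ag^{-1}\partial_u^2c)+\beta^\intercal\partial_uc+\gamma c$, with the continuous coefficients*

$$\mathbf A=g^{-1}\partial_um^\intercal D\,\partial_um,\qquad\beta^i=\frac2\rho\,\partial_j(\rho a^{ij})-b^i,\qquad\gamma=\frac1\rho\big[\partial_i\partial_j(\rho a^{ij})-\partial_i(\rho b^i)\big].$$

The matrix $\mathbf A$ is the one in LSHH. They specify $\beta$ and $\gamma$ through a sequence of substitutions, and Appendix B.5 shows that this procedure yields the coefficients above.

*Remark* 3.1. The proofs of Theorems 3.1 and 3.2 use $c_0\in C^2$, but they need only uniform convergence of $c^\varepsilon$ to $c_0$.

Neither theorem requires an equation for $S$. One follows from a second choice of test function, and it removes $V$ from the coefficients.

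**Corollary 3.1** (The reduced problem determines $\mu_0$)**.** *Let $H=\partial_r^2f(u,0)$.*

1. *The matrix $S^{-1}$ is the unique solution of $HS^{-1}+S^{-1}H=2N^\intercal DN$.*
2. *Every $c\in C^2(\mathcal M)$ with $\mathcal L_{\rm eff}\,c=0$ is a constant multiple of $c_0|_{\mathcal M}$.*

Multiplying the first identity by $S$ on both sides gives the Riccati relation of LSHH.

### 3.4 Scalar Noise as an Example

Suppose that $D=\theta I$ on $\mathcal M$ for a positive function $\theta$. Corollary 3.1 gives $S=H/\theta$, so $w=\theta^{k/2}w_f$ with $w_f=(\det H)^{-1/2}$. On $\mathcal M$ we have $\Delta\bar\varphi=\Delta_{\mathcal M}\varphi$. By Jacobi's formula, the tangential part of $v$ is $\frac\theta2\nabla_{\mathcal M}\log\det H$; the derivatives of the frame drop out because $N^\intercal\partial_iN$ is antisymmetric. Hence

$$\mathcal G\varphi=\theta\,w_f^{-1}\operatorname{div}_{\mathcal M}\big(w_f\nabla_{\mathcal M}\varphi\big).$$

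This integrates to zero against $\theta^{-1}w_f\,d\mathcal M$, so uniqueness gives

$$c_0|_{\mathcal M}\propto\theta^{-1-k/2},\qquad d\mu_0\propto\theta^{-1}(\det H)^{-1/2}\,d\mathcal M.$$

For $\theta\equiv1$ this is the Langevin limit of Hwang (1980).

## 4 Discussion: The Choice of Test Function

The literature on effective dynamics suggests another route to Lemma 3.2. Let $\Phi(x)$ be the limit of the gradient flow started at $x$. The choice $h=\varphi\circ\Phi$, which is Katzenberger's, cancels the singular term in Equation (3) exactly and needs no WKB ansatz. The work then lies in $\Phi$. One must prove that this infinite-time limit is $C^2$, for which Z. Li, Wang, and Arora (2022) rely on Falconer (1983). One must also compute $\nabla^2\Phi$ on $\mathcal M$ by differentiating the invariance relation and solving a Lyapunov equation.

In the present setting exact cancellation is unnecessary. The normally constant extension leaves a quadratic remainder, and the Gaussian integral already needed for Theorem 3.1 evaluates it. No flow or corrector has to be constructed.

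The longer argument of LSHH does give additional information away from $\mathcal M$, namely the transport of $c_0$ along characteristics. That information is not needed for the limiting measure or for its equation.

## 5 Conclusion

The limiting measure and the elliptic equation of LSHH follow from the same leading-order Laplace limit. Applied to a fixed test function, it gives $d\mu_0\propto c_0w\,d\mathcal M$. Applied to $L_\varepsilon\bar\varphi$, it gives $\mathcal L_{\rm eff}c_0=0$, where $\mathcal L_{\rm eff}$ is the formal adjoint of $\mathcal G$ with respect to $w\,d\mathcal M$. As in LSHH, the WKB representation itself is a hypothesis.

## References

Whitney, Hassler (1934). "Analytic extensions of differentiable functions defined in closed sets". In: *Transactions of the American Mathematical Society* 36, pp. 63–89.

Hwang, Chii-Ruey (1980). "Laplace's method revisited: weak convergence of probability measures". In: *The Annals of Probability* 8, pp. 1177–1182.

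Falconer, Kenneth J. (1983). "Differentiation of the limit mapping in a dynamical system". In: *Journal of the London Mathematical Society* (2) 27, pp. 356–372.

Sheu, Shuenn-Jyi (1986). "Asymptotic behavior of the invariant density of a diffusion Markov process with small diffusion". In: *SIAM Journal on Mathematical Analysis* 17, pp. 451–460.

Mikami, Toshio (1990). "Asymptotic analysis of invariant density of randomly perturbed dynamical systems". In: *The Annals of Probability* 18, pp. 524–536.

Katzenberger, Gary S. (1991). "Solutions of a stochastic differential equation forced onto a manifold by a large drift". In: *The Annals of Probability* 19, pp. 1587–1628.

Funaki, T. and H. Nagai (1993). "Degenerative convergence of diffusion process toward a submanifold by strong drift". In: *Stochastics and Stochastics Reports* 44, pp. 1–25.

Fatkullin, Ibrahim, Gregor Kovačič, and Eric Vanden-Eijnden (2010). "Reduced dynamics of stochastically perturbed gradient flows". In: *Communications in Mathematical Sciences* 8, pp. 439–461.

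Legoll, Frédéric and Tony Lelièvre (2010). "Effective dynamics using conditional expectations". In: *Nonlinearity* 23. arXiv:0906.4865.

Freidlin, Mark I. and Alexander D. Wentzell (2012). *Random Perturbations of Dynamical Systems*. 3rd ed. Springer.

Parsons, Todd L. and Tim Rogers (2015). "Dimension reduction for stochastic dynamical systems forced onto a manifold by large drift: a constructive approach with examples from theoretical biology". arXiv:1510.07031.

Bouchet, Freddy and Julien Reygner (2016). "Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes". In: *Annales Henri Poincaré* 17, pp. 3499–3532.

Huang, Wen, Min Ji, Zhenxin Liu, and Yingfei Yi (2016). "Concentration and limit behaviors of stationary measures". arXiv:1607.06177.

Blanc, Guy, Neha Gupta, Gregory Valiant, and Paul Valiant (2020). "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process". In: *Conference on Learning Theory*.

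Li, Zhiyuan, Tianhao Wang, and Sanjeev Arora (2022). "What Happens after SGD Reaches Zero Loss? – A Mathematical Framework". In: *International Conference on Learning Representations*. arXiv:2110.06914.

Mou, Chenchen, Weiwei Qi, Zhongwei Shen, and Yingfei Yi (2025). "Quasi-potential of stationary and quasi-stationary densities: existence, regularity, and applications". arXiv:2506.17546.

Larsson, Martin (2026). "Langevin dynamics along the zero set of real-analytic potentials". arXiv:2608.09840.

Li, Xiang, Zebang Shen, Ya-Ping Hsieh, and Niao He (n.d.). "Minima Selection in Stochastic Optimization: A Long-Time, Small-Stepsize Perspective". Manuscript. Cited as LSHH.

## A Auxiliary Estimates

### A.1 Growth of the Quasi-Potential

**Lemma A.1.** *We have $V=0$ on $\mathcal M$, and $V(m+y)\ge\kappa|y|^2$ on $T$ for some $\kappa>0$. In particular, $\nabla V=0$ on $\mathcal M$ and $S$ is positive definite.*

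*Proof.* Constant paths give $V=0$ on $\mathcal M$. The lower bound is the usual action estimate for gradient systems. Let $\Lambda$ bound the eigenvalues of $D$ on the compact set $\{f\le1\}$. Given a path $\psi$ from $\mathcal M$ to $x\in T$, let $\tau$ be the first time at which $f(\psi)=f(x)$. Until then the path stays in $\{f\le1\}$, so its action is at least

$$\frac1{4\Lambda}\int_0^\tau|\dot\psi+\nabla f(\psi)|^2\,dt\ \ge\ \frac1\Lambda\int_0^\tau\langle\dot\psi,\nabla f(\psi)\rangle\,dt=\frac{f(x)}\Lambda.$$

Now use Equation (4). □

### A.2 Concentration of the Invariant Measure

**Lemma A.2.** *As $\varepsilon\to0$, $\mu^\varepsilon(T)\to1$.*

*Proof.* Let $K$ be compact and $R>\max_Kf$. By coercivity, $h=(R-f)_+^3$ lies in $C_c^2(\mathbb R^d)$, and Equation (3) gives

$$3\int(R-f)_+^2|\nabla f|^2\,d\mu^\varepsilon=-\varepsilon\int D:\nabla^2h\,d\mu^\varepsilon=O(\varepsilon).$$

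The left integrand is nonnegative and is bounded away from zero on the compact set $K\setminus T$. Thus $\mu^\varepsilon(K\setminus T)\to0$ for every compact $K$, and tightness gives the claim. □

## B Proofs for Section 3

Fix a cutoff $\chi\in C_c^\infty(T)$ that equals $1$ where $\operatorname{dist}(x,\mathcal M)\le\delta/2$.

### B.1 Proof of Lemma 3.1 and Theorem 3.1

*Proof.* Substituting $y=\sqrt\varepsilon z$ in Equation (2) gives

$$\varepsilon^{-k/2}\int_TF_\varepsilon e^{-V/\varepsilon}dx=\int_{\mathcal M}\int_{|z|<\delta/\sqrt\varepsilon}\big(F_\varepsilon e^{-V/\varepsilon}\big)(m+\sqrt\varepsilon z)\,J(m,\sqrt\varepsilon z)\,dz\,d\mathcal M.$$

By Lemma A.1, the integrand is bounded by a multiple of $(1+|z|^2)e^{-\kappa|z|^2}$ and converges pointwise to $F(m,z)\exp(-\frac12z^\intercal\nabla^2V(m)z)$. On $\mathcal N_m\mathcal M$, this exponential is $(2\pi)^{k/2}w(m)$ times the density of $\zeta_m$. Dominated convergence yields

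$$(2\pi\varepsilon)^{-k/2}\int_TF_\varepsilon e^{-V/\varepsilon}dx\to\int_{\mathcal M}\mathbb E\,F(m,\zeta_m)\,w\,d\mathcal M. \tag{9}$$

Since $c^\varepsilon\to c_0$ uniformly on $\overline T$, we may apply Equation (9) to $c^\varepsilon F_\varepsilon$ and to $c^\varepsilon$. Together with Lemma A.2, this gives

$$\int_TF_\varepsilon\,d\mu^\varepsilon=\mu^\varepsilon(T)\,\frac{\int_Tc^\varepsilon F_\varepsilon e^{-V/\varepsilon}dx}{\int_Tc^\varepsilon e^{-V/\varepsilon}dx}\to\frac{\int_{\mathcal M}\mathbb E\,F(m,\zeta_m)\,c_0w\,d\mathcal M}{\int_{\mathcal M}c_0w\,d\mathcal M}.$$

This is Lemma 3.1. For Theorem 3.1, take $F_\varepsilon$ to be a fixed bounded continuous function on $\mathbb R^d$. Its integral outside $T$ tends to zero by Lemma A.2. □

### B.2 Proof of Lemma 3.2

*Proof.* Put $h=\chi\bar\varphi\in C_c^2(T)$, and let $y\in\mathcal N_m\mathcal M$ with $|y|<\delta/2$. The function $h$ is constant on the normal disc of radius $\delta/2$ at $m$, so $\nabla h(m+y)$ lies in the tangent space at $m$. The symmetric matrix $\nabla^2f(m)$ annihilates that space, because $\nabla f=0$ on $\mathcal M$. Hence the linear term of

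$$\nabla f(m+y)=\nabla^2f(m)\,y+\tfrac12\nabla^3f(m)[y,y,\cdot\,]+O(|y|^3)$$

is orthogonal to $\nabla h(m+y)$. Since $\nabla h(m+y)=\nabla\bar\varphi(m)+O(|y|)$, we obtain

$$\langle\nabla f,\nabla h\rangle(m+y)=\tfrac12\nabla^3f(m)[y,y,\nabla\bar\varphi(m)]+O(|y|^3),$$

uniformly in $m$. The estimate extends to $\delta/2\le|y|<\delta$ because all its terms are bounded.

For $y=\sqrt\varepsilon z$ we have $|y|^3/\varepsilon=\sqrt\varepsilon|z|^3\le\delta|z|^2$. Therefore $F_\varepsilon=L_\varepsilon h$ satisfies the hypotheses of Lemma 3.1, with

$$F(m,z)=D:\nabla^2\bar\varphi(m)-\tfrac12\nabla^3f(m)[z,z,\nabla\bar\varphi(m)],\qquad\mathbb E\,F(m,\zeta_m)=\mathcal G\varphi(m). \tag{10}$$

Letting $\varepsilon\to0$ in Equation (3) proves the lemma. □

### B.3 Proof of Theorem 3.2

*Proof.* In tubular coordinates, $\bar\varphi$ depends on $u$ alone. On $\mathcal M$, the ambient gradients of the coordinates $u^i$ are the first $n$ rows of $[\,\partial_um\ \ N\,]^{-1}$, that is, the rows of $g^{-1}\partial_um^\intercal$. The chain rule in Equation (6) thus gives

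$$\mathcal G\varphi=a^{ij}\partial_i\partial_j\varphi+b^i\partial_i\varphi.$$

The coordinates are $C^3$, the functions $D,w,\Sigma$ are $C^2$, and $\nabla^3f$ is $C^1$. Hence $a,\rho\in C^2$ and $b\in C^1$. For $c,\varphi\in C^2(\mathcal M)$ with $\varphi$ supported in the chart, we may therefore integrate by parts against $w\,d\mathcal M=\rho\,du$ to get

$$\int_{\mathcal M}c\,(\mathcal G\varphi)\,w\,d\mathcal M=\int_{\mathcal M}\varphi\,(\mathcal L_{\rm eff}\,c)\,w\,d\mathcal M. \tag{11}$$

The left side does not depend on the chart, so neither does the continuous function $\mathcal L_{\rm eff}\,c$. A partition of unity extends Equation (11) to all $\varphi\in C^2(\mathcal M)$.

For $c=c_0|_{\mathcal M}$, the left side vanishes for every $\varphi$ by Lemma 3.2. Hence $\mathcal L_{\rm eff}\,c_0=0$ everywhere on $\mathcal M$. The product rule in Equation (8) gives the stated coefficients. The principal matrix $a=\mathbf Ag^{-1}$ is positive definite, because $D$ is positive definite and $\partial_um\,g^{-1}$ is injective. □

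This completes the proofs of both theorems.

### B.4 Proof of Corollary 3.1

*Proof.* For the first claim, take $h=\frac12\chi\,\varphi(u)\,r^\intercal Qr$, where $Q$ is a constant symmetric matrix and $\varphi\in C^3$ is compactly supported in a chart. On $\mathcal M$ we have $\nabla h=0$, $\nabla^2h=\varphi NQN^\intercal$, and $\nabla^2f=NHN^\intercal$. Thus

$$\langle\nabla f,\nabla h\rangle=\varphi\,r^\intercal HQr+O(|r|^3).$$

Applying Lemma 3.1 to Equation (3) gives

$$\int_{\mathcal M}\varphi\,\operatorname{Tr}\big[Q\,(N^\intercal DN-S^{-1}H)\big]\,d\mu_0=0.$$

Since $\varphi$ and $Q$ are arbitrary and $c_0w>0$, the symmetric part of $N^\intercal DN-S^{-1}H$ vanishes. This is the stated equation. Its solution is unique because, in an eigenbasis of $H$, the map $X\mapsto HX+XH$ multiplies each entry by a positive number.

For the second claim, put $\varphi=c/c_0$. Lemma 3.2 gives $\int\mathcal G(\varphi^2)\,d\mu_0=0$, and Equation (11) gives $\int\varphi\,\mathcal G\varphi\,d\mu_0=0$. Since

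$$\mathcal G(\varphi^2)-2\varphi\,\mathcal G\varphi=2a^{ij}\partial_i\varphi\,\partial_j\varphi,$$

the gradient of $\varphi$ vanishes. As $\mathcal M$ is connected, $\varphi$ is constant. □

### B.5 Agreement with the Operator of LSHH

This subsection only compares the two constructions, and no proof above depends on it. Set

$$\begin{aligned}\mathcal L_1c&:=\langle\nabla c,\,2D\nabla V-\nabla f\rangle+c\,\big(D:\nabla^2V-\Delta f+2\langle\operatorname{div}D,\nabla V\rangle\big),\\ \mathcal L_2c&:=\textstyle\sum_{i,j}\partial^2_{x_i,x_j}(D_{ij}c).\end{aligned}$$

LSHH construct their operator as follows. Given $c$ on $\mathcal M$, they solve for the normal derivatives that make $\mathcal L_1c$ vanish through second order in $r$ (their Equations (12), (17), and (18)). They then substitute these derivatives into $\mathcal L_2c|_{\mathcal M}$.

For $c\in C^2(\mathcal M)$, the prescribed $\partial_rc$ is $C^1$ in $u$, and the prescribed $\partial_r^2c$ is continuous. By the extension theorem of Whitney (1934), data $c$, $\partial_rc$, $\partial_r^2c$ on $\{r=0\}$ of classes $C^2$, $C^1$, $C^0$ are locally attained by a $C^2$ function of $(u,r)$. The next proposition therefore identifies the two operators on all of $C^2(\mathcal M)$.

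**Proposition B.1.** *Let $c$ be $C^2$ on the part of $T$ over a chart, and suppose that $\mathcal L_1c=o(|r|^2)$ locally uniformly in $u$. Then $\mathcal L_2c=\mathcal L_{\rm eff}(c|_{\mathcal M})$ at $r=0$.*

*Proof.* Let $L_\varepsilon^*$ be the formal adjoint of $L_\varepsilon$ with respect to $dx$. For any $C^2$ function $q$, the product rule gives

$$e^{V/\varepsilon}L_\varepsilon^*\big(qe^{-V/\varepsilon}\big)=\varepsilon^{-2}q\,\langle\nabla V,D\nabla V-\nabla f\rangle-\varepsilon^{-1}\mathcal L_1q+\mathcal L_2q.$$

For $q=c^\varepsilon$ the left side is zero by Equation (3). Multiplying by $\varepsilon^2$ and letting $\varepsilon\to0$ shows that $\langle\nabla V,D\nabla V-\nabla f\rangle=0$ on $T$.

Now take $q=c$ and $h=\chi\bar\varphi$, with $\varphi\in C^2$ compactly supported in the chart. Then

$$\int_Tc\,(L_\varepsilon h)\,e^{-V/\varepsilon}dx=\int_Th\,\big(\mathcal L_2c-\varepsilon^{-1}\mathcal L_1c\big)\,e^{-V/\varepsilon}dx.$$

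Apply Equation (9) to both sides, using Equation (10) on the left. At $m+\sqrt\varepsilon z$, the term $\varepsilon^{-1}h\,\mathcal L_1c$ is bounded by $C|z|^2$ and tends to zero. Hence

$$\int_{\mathcal M}c\,(\mathcal G\varphi)\,w\,d\mathcal M=\int_{\mathcal M}\varphi\,(\mathcal L_2c)\,w\,d\mathcal M.$$

Since $\varphi$ is arbitrary, comparison with Equation (11) proves the claim. □
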